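\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The shape of the optimal fair regression function\\ in the unawareness framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

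\begin{document}
\maketitle

\begin{abstract}
We study the regression function that minimizes the quadratic risk under demographic parity when the sensitive attribute cannot be used for prediction. Its shape was known only for two groups and under a nestedness assumption on the optimal fair classifiers. We remove both restrictions, assuming that the Bayes prediction and the group posteriors have a bounded, positive and continuous joint density on a convex set. We prove that the optimal fair regression function is continuously differentiable outside a closed null set. Its level sets are convex pieces of hyperplanes, whose slopes solve an explicit nonlocal differential equation. With two groups, this equation holds at every level. The proof rests on a monotonicity formula, and shows that nestedness holds locally around almost every individual. We then prove that it holds globally if and only if the optimal fair regression function is continuous. When it fails, every $M$-Lipschitz fair score has excess risk at least of order $1/M$. Jumps can occur for an analytic density, but never for the uniform density on a planar convex set.
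\end{abstract}

\section{Introduction}
\subsection{Motivation}

Scores produced by regression models help decide who is hired, insured or granted a loan. \emph{Demographic parity} asks that such a score have the same distribution in all the groups defined by a sensitive attribute. In the \emph{awareness framework}, where the score may depend on this attribute, the most accurate fair score is given by a closed formula \cite{CDHOP,LLR}, from which one can read how each individual is treated. In many applications the attribute is unavailable or its use is unlawful, and one has to work in the \emph{unawareness framework}.

In this framework, Divol and Gaucher \cite{DG} proved that the optimal fair score for two groups solves an optimal transport problem. They described the solution concretely under an assumption called \emph{nestedness}, and they showed that this assumption can fail. In that case the score is known only as the solution of a variational problem, and basic questions are open. Which individuals receive the same score? Do nearly identical individuals receive nearly identical scores, as \emph{individual fairness} \cite{DHPRZ} requires? How does the failure of nestedness affect them?

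In this paper, we answer these questions for any number of groups.

\subsection{Problem statement}

We observe a feature $X\in\mathcal X$ and predict a real response $Y$ with $\E[Y^2]<\infty$. The sensitive attribute $S$ takes the values $1,\dots,K$ with positive probabilities $p_1,\dots,p_K$. We put $k=K-1\geq1$ and
\[
\eta(x)=\E[Y|X=x],\qquad \Delta(x)=\Big(\frac{\P(S=s|X=x)}{p_s}-1\Big)_{s\leq k}\in\R^k .
\]

\begin{definition}[Fair regression]
A measurable function $f:\mathcal X\to\R$ is \emph{fair} if $f(X)$ is independent of $S$, or equivalently if $\E[\Delta(X)|f(X)]=0$. An \emph{optimal fair regression function} $f^*$ minimizes $\cR_{sq}(f)=\E[(Y-f(X))^2]$ among fair functions.
\end{definition}

\begin{definition}[Fair classification and nestedness]
For $y\in\R$, an \emph{optimal fair classifier} $g_y^*$ minimizes $\cR_y(g)=\E[g(X)(y-\eta(X))]$ among fair functions $g:\mathcal X\to\{0,1\}$. The problem is \emph{nested} if $g^*_y(X)\geq g^*_{y'}(X)$ a.s.\ whenever $y<y'$.
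\end{definition}

For a binary response, $\cR_y$ is, up to an additive constant, the risk that charges $y$ for a false positive and $1-y$ for a false negative. For two groups, $\Delta$ is a multiple of the function with the same name in \cite{DG}, and the definition of nestedness is equivalent to theirs. We make the following assumption throughout. It implies that $g_y^*$ is a.s.\ unique (Lemma~\ref{lem:classif}).

\begin{assumption}\label{ass}
The vector $Z=(\eta(X),\Delta(X))$ has a density $\rho$ that is bounded, continuous and positive on an open convex set $\Omega\subset\R\times\R^k$, and vanishes outside $\Omega$.
\end{assumption}

For instance, the assumption holds if the groups are Gaussian with a common covariance, $\eta$ is affine, and the gradients of $\eta$ and of the $k$ log-likelihood ratios are linearly independent.

\paragraph{Notation} Points of $\Omega$ are written $z=(h,\xi)$. The \emph{axis} is the line $\{\xi=0\}$. It corresponds to individuals whose features say nothing about their group. The open interval $I=\{y:(y,0)\in\Omega\}$ contains $\E[Y]$. The projection $\Sigma$ of $\Omega$ on the variable $\xi$ is bounded, because $\Delta$ is. We write $\mathring D$, $\overline D$ and $|D|$ for the interior, closure and volume of a set $D$. Linear functions vanish at the origin, while affine functions need not. Constants $c,C>0$ may change from line to line.

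\subsection{Related work}

\paragraph{Fair classification} In the unawareness framework, the optimal fair classifier compares $\eta(x)$ with a threshold that is affine in the group posteriors \cite{MW,GSC,HZ}. In the awareness framework, these classifiers are the thresholds of the optimal fair regression function \cite{GSC}.

\paragraph{Fair regression} Non-constant fair scores that do not use $S$ were constructed in \cite{CS}, and the algorithms of \cite{ADW,TCH} output randomized, discretized scores. The work closest to ours is the following.

\begin{theorem}[\cite{DG}]\label{thm:DG}
Let $K=2$, and suppose that the law of $Z$ gives no mass to any measurable graph $\{(F(\xi),\xi):\xi\neq0\}$. There is a unique optimal fair regression function. It has the form $f^*=\f^*(\eta,\Delta)$, where $\f^*$ solves a barycenter problem with the transport cost $(h-y)^2/|\xi|$. For a binary response, its thresholds are all optimal fair classifiers if and only if the problem is nested.
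\end{theorem}

The reduction to optimal transport was recently extended to penalized versions of the two-group problem \cite{GDFGL}, which are then solved numerically. We know of no result on the continuity or differentiability of $\f^*$.

\paragraph{Regularity in optimal transport} Between spaces of equal dimension, optimal maps with smooth data are smooth outside a closed null set \cite{DF,GO}. For a prescribed one-dimensional target, Chiappori, McCann and Pass \cite{CMP} introduced nestedness, proved regularity under it, and suggested that it may be necessary for continuity. McCann and Pass \cite{MP} derived a nonlocal equation that the potential satisfies almost everywhere. They showed that smooth solutions with connected level sets solve a local equation, and they left second-order regularity open in general. Problems with a free target are studied under nestedness in \cite{NP}. These results do not apply here. Our target is free, the equation is nonlocal, and for $K\geq3$ the potential is vector-valued, so that no comparison principle is available.

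\subsection{Outline and contribution}

Section~\ref{sec:tools} represents $\f^*$ by a convex potential. Our main result, proved in Section~\ref{sec:main}, is the following.

\begin{theorem}[Informal\footnotemark{}]
For any number of groups, $f^*=\f^*(\eta,\Delta)$, where $\f^*$ is of class $C^1$ outside a closed null set. There, the individuals who receive the score $y$ are those for which
\[
\eta(x)=y+\kappa(y)\cdot\Delta(x)\quad\text{and}\quad\Delta(x)\in D(y),
\]
where $D(y)$ is convex and $\kappa$ solves an explicit nonlocal differential equation. For two groups, this equation holds at every level $y\in I$.
\end{theorem}
\footnotetext{See Theorems~\ref{thm:main} and~\ref{thm:two} for the precise statements.}

A level set of $\f^*$ thus has the form of a decision boundary, except that it may end inside $\Omega$. This happens where it meets other level sets, and the score jumps there. Section~\ref{sec:links} shows that nestedness is exactly the absence of such jumps.

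\begin{theorem}[Informal\footnotemark{}]
For any number of groups, the problem is nested if and only if $\f^*$ is continuous. If it is not nested, every fair score that is an $M$-Lipschitz function of $(\eta,\Delta)$, with $M\geq1$, has excess risk at least $c/M$.
\end{theorem}
\footnotetext{See Theorem~\ref{thm:cont} and Proposition~\ref{prp:lip} for the precise statements.}

Section~\ref{sec:examples} shows that both cases occur. Two features of the main result should be kept in mind. The equation for $\kappa$ is not a closed formula. Also, for $K\geq3$ we do not exclude an exceptional set of levels, which is closed, nowhere dense and attained with probability zero.

\section{A convex potential for fair regression}\label{sec:tools}

In this section, we collect the tools used in the proofs. Section~\ref{sub:dual} introduces the potential, and Section~\ref{sub:levels} describes the level sets of $\f^*$ up to null sets.

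\subsection{The dual problem}\label{sub:dual}

For a convex function $u$ on $\Omega$, let $\partial_hu(h,\xi)$ be the subdifferential of $u(\cdot,\xi)$ at $h$. It is a compact interval, reduced to a point almost everywhere. The next result follows from a duality argument of the kind used in Bayesian persuasion \cite{DM,DK}. For $K=2$, existence and uniqueness are contained in Theorem~\ref{thm:DG}. We give a proof in Appendix~\ref{app:dual}.

\begin{proposition}\label{prp:dual}
There is a convex function $u:\Omega\to\R$ with $u(y,0)=y^2/2$ on $I$ such that, with $\f^*=\partial_hu$, the function $f^*=\f^*(\eta,\Delta)$ is the a.s.\ unique optimal fair regression function. For every fair $f$ of finite risk, with $T=\E[\eta(X)|f(X)]$,
\begin{equation}\label{eq:excess}
\cR_{sq}(f)-\cR_{sq}(f^*)=\E\big[2u(Z)-T^2+(T-f(X))^2\big].
\end{equation}
Let $\nu$ be the law of $f^*(X)$. For $\nu$-almost every $y$, we have $y\in I$ and $u$ has a unique supporting affine function $A_y$ at $(y,0)$. Conditionally on $f^*(X)=y$, the vector $Z$ has mean $(y,0)$ and satisfies $u(Z)=A_y(Z)$ a.s.
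\end{proposition}

\subsection{Level sets}\label{sub:levels}

For $y\in I$, let $L(y)$ be the set of $z\in\Omega$ such that $u$ is affine on the segment from $(y,0)$ to $z$. Let $D(y)$ be its projection on the variable $\xi$. The relation $z\in L(y)$ is closed in $\Omega\times I$. It implies $y\in\partial_hu(z)$, because a subgradient at the midpoint of the segment is a subgradient at both ends. By Proposition~\ref{prp:dual}, $z\in L(\f^*(z))$ for almost every $z$.

\begin{definition}[Regular level]
A level $y\in I$ is \emph{regular} if $u$ is differentiable at $(y,0)$ and $0\in\mathring D(y)$. We denote by $I^*$ the set of regular levels.
\end{definition}

Let $y\in I^*$. The tangent function at $(y,0)$ has the form
\[
A_y(h,\xi)=hy-y^2/2-v(y)\cdot\xi,\qquad v(y)\in\R^k,
\]
and $L(y)=\{u=A_y\}$ is convex. It meets the axis only at $(y,0)$. Its interior is therefore empty, since otherwise this interior would project onto $\mathring D(y)\ni0$. Hence there is a unique $\kappa(y)\in\R^k$ such that
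\[
L(y)=\{z(y,\xi):\xi\in D(y)\},\qquad z(y,\xi)=(y+\kappa(y)\cdot\xi,\ \xi).
\]
We write $\rho_y(\xi)=\rho(z(y,\xi))$. The subdifferential of $u$ is constant on the relative interior of $L(y)$, so
\begin{equation}\label{eq:single}
\partial_hu(z(y,\xi))=\{y\}\qquad\text{for }\xi\in\mathring D(y).
\end{equation}

We will work with the partial Legendre transform
\[
\phi(y,\xi)=\sup\{hy-u(h,\xi):(h,\xi)\in\Omega\},\qquad y\in I,\ \xi\in\Sigma .
\]
It is convex in $y$ and concave in $\xi$. Since $\phi(y,0)=y^2/2$, it is finite, hence continuous. For $y\in I^*$, $\xi\in D(y)$ and $s\in I$, we have
\begin{equation}\label{eq:quad}
0\leq\phi(s,\xi)-\big(y^2/2+v(y)\cdot\xi\big)-\big(y+\kappa(y)\cdot\xi\big)(s-y)\leq C_y(s-y)^2 .
\end{equation}
The lower bound comes from the choice $h=y+\kappa(y)\cdot\xi$. The upper bound follows because the middle term is concave in $\xi$, nonnegative on the bounded set $D(y)$, and equal to $(s-y)^2/2$ at the interior point $\xi=0$. In particular, $\phi(y,\cdot)$ and $\partial_y\phi(y,\cdot)$ are affine on $D(y)$.

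The next lemma expresses demographic parity in terms of $\phi$. It is analogous to the equation of \cite{MP}, and is proved in Appendix~\ref{app:ae}.

\begin{lemma}\label{lem:ae}
The pair $(f^*(X),\Delta(X))$ has a density, $\nu$-almost every level is regular, and $I^*$ is dense in $I$. For almost every $\xi$, the function $\partial_y\phi(\cdot,\xi)$ is locally absolutely continuous on $I$. Let $j_y(\xi)=\partial_y^2\phi(y,\xi)$. For almost every $y\in I$, either $j_y=0$ a.e., or $y\in I^*$ and there is an affine function $\ell_y$, nonnegative on $D(y)$ and with $\ell_y(0)=1$, such that
\begin{equation}\label{eq:balance}
j_y=\ell_y\ones_{D(y)}\ \text{ a.e.}\qquad\text{and}\qquad\int_{D(y)}\xi\,\ell_y(\xi)\rho_y(\xi)\dd\xi=0 .
\end{equation}
\end{lemma}

We call $y$ \emph{typical} if this alternative holds, and we then take $j_y=0$ or $j_y=\ell_y\ones_{D(y)}$ everywhere. At this stage, nothing prevents $D(y)$ from being arbitrarily thin on a dense set of levels.

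To rule this out, we use the following device. Let $\omega$ be a finite measure with compact support in $\Sigma$ and $\int\xi\dd\omega(\xi)=0$, and put
\begin{equation}\label{eq:N}
N_\omega(y)=\int\big(y^2/2-\phi(y,\xi)\big)\dd\omega(\xi).
\end{equation}
By Jensen's inequality, $N_\omega(y)\geq0$, with equality if and only if $\phi(y,\cdot)$ is affine on the convex hull of the support of $\omega$. If $N_\omega$ is convex and vanishes at two levels, then it vanishes at all the levels between them. These levels are then regular, by the next lemma.

\begin{lemma}\label{lem:criterion}
Let $J\subset I$ be an open interval and let $G\subset\Sigma$ be a convex neighborhood of $0$. Suppose that for all $y\in J$, the function $\phi(y,\cdot)$ is affine on $G$, and that $(h,\xi)\in\Omega$ whenever $\xi\in G$ and $h$ is a subgradient of $\phi(\cdot,\xi)$ at $y$. Then $J\subset I^*$ and $G\subset D(y)$ for all $y\in J$. Moreover, $v'=\kappa$ and $\kappa$ is Lipschitz on $J$.
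\end{lemma}

\begin{proof}
Write $\phi(y,\xi)=y^2/2+w(y)\cdot\xi$ on $J\times G$. This is convex in $y$ for all small $\xi$, so $w$ has a Lipschitz derivative. At $h=y+w'(y)\cdot\xi$, Fenchel's equality gives $u(h,\xi)=hy-y^2/2-w(y)\cdot\xi$. Thus $u$ is affine on a $k$-dimensional convex set that is transverse to the axis and has $(y,0)$ in its relative interior. So $u$ has two-sided derivatives at $(y,0)$ along a basis, and is differentiable there by convexity. The claims follow, with $v=w$ and $\kappa=w'$.
\end{proof}

\section{Fair regression without the nestedness assumption}\label{sec:main}

We now state our main result. We prove it in Sections~\ref{sub:freeze} to~\ref{sub:local}, and strengthen it for two groups in Section~\ref{sub:two}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following statements hold.
\begin{enumerate}
\item The set $I^*$ is open and dense in $I$, and $\nu(I^*)=1$. On $I^*$, the function $v$ is of class $C^2$, $\kappa=v'$, and
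\begin{equation}\label{eq:ode}
\kappa'(y)=-\Big(\int_{D(y)}\xi\xi^\top\rho_y(\xi)\dd\xi\Big)^{-1}\int_{D(y)}\xi\,\rho_y(\xi)\dd\xi .
\end{equation}
\item The map $(y,\xi)\mapsto z(y,\xi)$ is a $C^1$ diffeomorphism from the open set $\{(y,\xi):y\in I^*,\ \xi\in\mathring D(y)\}$ onto an open set $\Omega^*\subset\Omega$ with $|\Omega\setminus\Omega^*|=0$. Moreover, $\f^*(z(y,\xi))=y$ there. In particular, $\f^*$ is of class $C^1$ on $\Omega^*$.
\item If $\rho$ is $\alpha$-H\"older on $\Omega$ for some $\alpha\in(0,1]$, then $\kappa\in C^{1,\alpha}_{loc}(I^*)$ and $\f^*\in C^{1,\alpha}_{loc}(\Omega^*)$.
\end{enumerate}
\end{theorem}

Equation \eqref{eq:ode} involves no unknown other than $v$. Indeed, the convex functions $u$ and $\sup_{s\in I^*}A_s$ agree almost everywhere, hence everywhere. Therefore, for $y\in I^*$, we have $\xi\in D(y)$ if and only if $z(y,\xi)\in\Omega$ and
\begin{equation}\label{eq:B}
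B(y,s,\xi):=\frac{(s-y)^2}{2}+\xi\cdot\big(v(s)-v(y)-\kappa(y)(s-y)\big)\geq0\qquad\text{for all }s\in I^* .
\end{equation}
This condition involves all levels $s$, both close to $y$ and far from it, which makes the equation nonlocal.

\subsection{Freezing the density along a level set}\label{sub:freeze}

Fix $y_0\in I^*$. Replacing $h$ by $h-y_0-\kappa(y_0)\cdot\xi$, $y$ by $y-y_0$ and $u$ by $u-A_{y_0}$ preserves everything in Section~\ref{sub:levels}. We may thus assume that $y_0=0$ and $v(0)=\kappa(0)=0$. Let
\[
D_0=\mathring D(0),\qquad\ip{F_1}{F_2}=\int_{D_0}F_1F_2\,\rho_0\dd\xi,\qquad\|F\|^2=\ip FF .
\]
Let $\ell$ be the unique affine function such that $\ell(0)=1$ and $\ip\ell\lambda=0$ for every linear function $\lambda$. We do not yet know that $\ell\geq0$ on $D_0$. By \eqref{eq:quad} and convexity in $y$, for small $y$ and all $\xi\in D_0$,
\begin{equation}\label{eq:growth}
0\leq\phi(y,\xi)\leq Cy^2,\qquad|\partial_y\phi(y,\xi)|\leq C|y| ,
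\end{equation}
where the second bound holds for all subgradients.

\begin{lemma}\label{lem:freeze}
If $\xi\notin\overline{D_0}$, then $\xi\notin D(y)$ for all $y\in I^*$ close enough to $0$. Moreover, there is a function $\eps(y)$, tending to $0$ with $y$, such that for all small typical $y$,
\[
0\leq j_y\leq C\qquad\text{and}\qquad|\ip{j_y}{F}|\leq\eps(y)\sup_{D_0}|F|
\]
for every bounded measurable $F$ that coincides with a linear function on $D_0\cap D(y)$.
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1)$ with $\theta\Sigma\subset\frac12D_0$, and let $y\in I^*$ be small. Since $\theta D(y)\subset D_0\cap D(y)$, the bound \eqref{eq:growth} gives $|\kappa(y)\cdot\xi|\leq C|y|$ on $D(y)$. If $\xi\in D(y_n)$ for regular levels $y_n\to0$, then $z(y_n,\xi)\to(0,\xi)$. Hence $(0,t\xi)$ belongs to $\Omega$ and to $L(0)$ for all $t\in[0,1)$, which proves the first claim. By dominated convergence,
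\begin{equation}\label{eq:L1}
\int_{D(y)}|\rho_0\ones_{D_0}-\rho_y|\dd\xi\to0\qquad\text{as }y\to0\text{ in }I^* .
\end{equation}

Let $y$ be typical. We may assume that $j_y\neq0$. Since $\ell_y-1$ is linear, \eqref{eq:balance} gives $\int_{D(y)}\ell_y^2\rho_y=\int_{D(y)}\ell_y\rho_y$. By the Cauchy--Schwarz inequality, $\int_{D(y)}\ell_y^2\rho_y\leq C|D(y)|$. Now take $\xi\in D(y)$. The set $\frac\theta2(\xi+D(y))$ is contained in $\theta D(y)$ and has volume $(\theta/2)^k|D(y)|$. On this set, $\rho_y\geq c$ and $\ell_y\geq\frac\theta2\ell_y(\xi)$. Hence $\ell_y(\xi)\leq C$.

Finally, let $F=\lambda$ on $D_0\cap D(y)$, with $\lambda$ linear. Then $|\lambda|\leq\theta^{-1}\sup|F|$ on $D(y)$, and \eqref{eq:balance} gives $\ip{j_y}F=\int_{D(y)}\ell_y\lambda\,(\rho_0\ones_{D_0}-\rho_y)\dd\xi$. We conclude by \eqref{eq:L1}.
\end{proof}

\subsection{A monotonicity formula}

The main difficulty is to find, on both sides of $0$, levels $y$ for which $D(y)$ is almost as large as $D_0$. We must exclude solutions that oscillate at all scales, periodically in $\log|y|$ for instance. We do so with a quantity that is convex along rescaled solutions, and affine only for homogeneous ones. It plays the role that the formula of Weiss \cite{W} plays in the obstacle problem.

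\begin{lemma}\label{lem:mono}
There are typical levels $y_n^-\uparrow0$ and $y_n^+\downarrow0$ such that $\|j_{y_n^\pm}-\ell\|\to0$.
\end{lemma}

\begin{proof}
By symmetry, we only treat $y>0$. Let $\psi(y,\xi)=\phi(y,\xi)-\ell(\xi)y^2/2$ for $\xi\in D_0$, and let primes denote derivatives in $y$. We have $|\psi|\leq Cy^2$ and $|\psi'|\leq Cy$, and $\psi''=j_y-\ell$ is bounded.

\medskip\noindent\textbf{Step 1: three identities.} When $j_y\neq0$, each of $\psi$, $\psi'$ and $\psi''$ is linear in $\xi$ on $D_0\cap D(y)$, by \eqref{eq:quad} and \eqref{eq:balance}. Let $\lambda$ be a fixed linear function. As $y\to0$ along typical levels, Lemma~\ref{lem:freeze} gives
\begin{equation}\label{eq:four}
\ip{\ell+\psi''}{\psi}=o(y^2),\quad\ip{\ell+\psi''}{\psi'}=o(y),\quad\ip{\ell+\psi''}{\psi''}=o(1),\quad\ip{\psi''}\lambda=o(1).
\end{equation}
Integrating the second relation once and the last one twice, we get
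\begin{equation}\label{eq:energy}
\ip\ell\psi+\tfrac12\|\psi'\|^2=o(y^2),\qquad\ip\psi\lambda=o(y^2).
\end{equation}
With the first relation in \eqref{eq:four}, this yields $\ip\psi{\psi''}=\frac12\|\psi'\|^2+o(y^2)$. Therefore $Q=\|\psi\|^2$ satisfies, almost everywhere,
\begin{equation}\label{eq:virial}
Q''=3\|\psi'\|^2+o(y^2).
\end{equation}

\medskip\noindent\textbf{Step 2: a homogeneous limit.} Let $\gamma=\limsup_{y\downarrow0}Q(y)/y^4<\infty$, and choose $r_n\downarrow0$ along which this value is attained. The functions $\psi(r_ny,\xi)/r_n^2$ are concave in $\xi$, bounded by $Cy^2$, and have uniformly bounded second derivatives in $y$. Along a subsequence, they converge locally uniformly on $(0,\infty)\times D_0$, together with their first derivatives in $y$, to a function $\bar\psi$. By dominated convergence, $\bar\psi$ and $\bar Q=\|\bar\psi\|^2$ satisfy \eqref{eq:energy} and \eqref{eq:virial} without error terms. Consequently,
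\begin{equation}\label{eq:mono}
\Big(\frac{\bar Q}{y^3}\Big)''=\frac{y^2\bar Q''-6y\bar Q'+12\bar Q}{y^5}=\frac{3\,\|y\bar\psi'-2\bar\psi\|^2}{y^5}\geq0 .
\end{equation}
By the choice of $r_n$, the convex function $\bar Q/y^3-\gamma y$ is nonpositive on $(0,\infty)$ and vanishes at $y=1$. It is thus identically zero. By \eqref{eq:mono}, $y\bar\psi'=2\bar\psi$, that is, $\bar\psi=b(\xi)y^2/2$ for some function $b$.

\medskip\noindent\textbf{Step 3: the limit vanishes.} The function $b$ is concave and $b(0)=0$, so $b\leq\lambda$ for some linear function $\lambda$. The concave function $\ell+b$ is nonnegative by \eqref{eq:growth} and equals $1$ at the origin, so it is positive on $D_0$. The identities \eqref{eq:energy} read $\ip{\ell+b}b=0$ and $\ip b\lambda=0$. Since $\ip\ell\lambda=0$, we obtain $\ip{\ell+b}{\lambda-b}=0$. Hence $b=\lambda$, and $\|b\|^2=\ip b\lambda=0$. This shows that $\gamma=0$, or in other words that $\|\psi\|=o(y^2)$.

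Finally, the third relation in \eqref{eq:four} reads $\|\psi''\|^2=-\ip\ell{\psi''}+o(1)$. Integrating it twice gives
\[
\int_0^y(y-t)\,\|j_t-\ell\|^2\dd t=o(y^2),
\]
and the lemma follows.
\end{proof}

\subsection{Nestedness holds locally}\label{sub:local}

We now pass from two sequences of levels to all the levels near $y_0$. The next proposition says that, among the individuals with $\Delta(x)\in G$, the sets $\{f^*>y\}$ form a nested family of half-spaces for $y$ close to $y_0$.

\begin{proposition}\label{prp:local}
Let $y_0\in I^*$. The function $\ell$ is positive on $\mathring D(y_0)$. For every compact set $G\subset\mathring D(y_0)$, there is an open interval $J\subset I^*$ containing $y_0$ on which $G\subset D(y)$, $v'=\kappa$, and $\kappa$ is Lipschitz.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:mono}, $\ell\geq0$ on the open set $D_0$. As $\ell$ is affine and nonzero, $\ell>0$ on $D_0$.

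\medskip\noindent\textbf{Step 1: levels at which $j_y$ is close to $\ell$.} Let $y$ be typical and let $G\subset D_0$ be compact. If $j_y=0$, or if the convex set $D(y)$ misses a point of $G$, then $j_y$ vanishes on an open half-space whose boundary contains a point of $G$. In that case, $\|j_y-\ell\|\geq c_G>0$. Therefore,
\begin{equation}\label{eq:contain}
\|j_y-\ell\|<c_G\implies j_y\neq0\ \text{ and }\ G\subset D(y).
\end{equation}
Apply this to $G=\frac12\overline{D_0}$, and use the equivalence of norms on affine functions. We obtain $c_0>0$ such that, for all $\delta\in(0,1)$,
\begin{equation}\label{eq:close}
\|j_y-\ell\|<c_0\delta\implies j_y\neq0\ \text{ and }\ |\ell_y-\ell|\leq\delta\text{ on }D_0 .
\end{equation}

\medskip\noindent\textbf{Step 2: choice of a weight.} The compact convex sets $G_\delta=(1-\delta^3)\overline{D_0}\cap\{\ell\geq\delta\}$ exhaust $D_0$ as $\delta\to0$, and
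\[
\|\ell\ones_{G_\delta}-\ell\|^2\leq C\delta^3+C\delta^2\,|D_0\cap\{\ell<\delta\}|=o(\delta^2).
\]
Let $\lambda_\delta$ be the linear function such that $W=(\ell+\lambda_\delta)\ones_{G_\delta}$ is orthogonal to all linear functions. Since $\ell$ has this property, $\sup_{D_0}|\lambda_\delta|=o(\delta)$. We fix $\delta$ so small that $G_\delta$ contains the given set $G$ and a neighborhood of $0$, that $W>0$ on $G_\delta$, and that $\|W-\ell\|\leq c_0\delta/2$. Let $N=N_\omega$ be given by \eqref{eq:N} with $\omega=W\rho_0\dd\xi$.

\medskip\noindent\textbf{Step 3: $N$ is convex near $0$.} By Lemma~\ref{lem:ae}, the second derivative of $N$ in the sense of distributions is the function
\[
N''(y)=\ip W{1-j_y}=\ip W{\ell-j_y}.
\]
Let $y$ be typical and put $e=\|j_y-\ell\|$. If $e<c_0\delta$, then $\ell_y\geq0$ on $G_\delta$ by \eqref{eq:close}. Thus $j_y\leq\ell_y$ on $G_\delta$, and $N''(y)\geq\ip W{1-\ell_y}=0$. If $e\geq c_0\delta$, then Lemma~\ref{lem:freeze} gives
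\[
N''(y)=e^2+\ip{j_y}{\ell-j_y}+\ip{W-\ell}{\ell-j_y}\geq\frac{e^2}2-C\eps(y)\geq\frac{c_0^2\delta^2}{2}-C\eps(y),
\]
which is positive for small $y$.

\medskip\noindent\textbf{Step 4: conclusion.} By Lemma~\ref{lem:mono} and \eqref{eq:contain}, for large $n$ the levels $y_n^\pm$ are regular and $G_\delta\subset D(y_n^\pm)$. Hence $N(y_n^\pm)=0$. Being convex and nonnegative, $N$ vanishes on $J=(y_n^-,y_n^+)$. So $\phi(y,\cdot)$ is affine on $G_\delta$ for all $y\in J$. For large $n$, the other hypothesis of Lemma~\ref{lem:criterion} follows from \eqref{eq:growth}, since $\{0\}\times G_\delta$ is a compact subset of $\Omega$. That lemma concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $I^*$ is open by Proposition~\ref{prp:local}. It is dense and has full $\nu$-measure by Lemma~\ref{lem:ae}. Locally in $y\in I^*$ and for small $\xi$, we have $\partial_y\phi=y+\kappa(y)\cdot\xi$. Therefore, at almost every $y\in I^*$, we have $j_y\neq0$ and $\ell_y(\xi)=1+\kappa'(y)\cdot\xi$, and \eqref{eq:balance} becomes \eqref{eq:ode}. By Lemma~\ref{lem:freeze} and Proposition~\ref{prp:local}, $\rho_y\ones_{D(y)}\to\rho_{y_0}\ones_{D(y_0)}$ a.e.\ as $y\to y_0\in I^*$. The right-hand side of \eqref{eq:ode} is thus continuous on $I^*$. Since $\kappa$ is locally Lipschitz, it is of class $C^1$ and \eqref{eq:ode} holds everywhere on $I^*$. This proves the first statement.

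The domain in the second statement is open by Proposition~\ref{prp:local}. The Jacobian of the map at $(y_0,\xi)$ is $1+\kappa'(y_0)\cdot\xi$. It equals $\ell(\xi)$ by \eqref{eq:ode}, and is therefore positive. By \eqref{eq:single}, the map is injective and $\f^*$ is the first coordinate of its inverse. The pair $(f^*(X),\Delta(X))$ has a density, and boundaries of convex sets are negligible. Hence $\Delta(X)\in\mathring D(f^*(X))$ a.s., so $Z\in\Omega^*$ a.s.\ and $|\Omega\setminus\Omega^*|=0$.

The third statement is proved in Appendix~\ref{app:holder}.
\end{proof}

From now on, we write $\ell_y(\xi)=1+\kappa'(y)\cdot\xi$ for all $y\in I^*$. We have shown that $\ell_y>0$ on $\mathring D(y)$.

\subsection{The case of two groups}\label{sub:two}

In \cite{DG}, the function $\f^*$ is assembled from two transport maps, one on each side of the axis, and the transport cost is singular on the axis. We show that the two pieces always fit together in a $C^1$ way.

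\begin{theorem}\label{thm:two}
If $K=2$, then $I^*=I$. In particular, \eqref{eq:ode} holds at every level, and $\f^*$ is of class $C^1$ in a neighborhood of $I\times\{0\}$.
\end{theorem}

\begin{proof}
Let $y_0\in I$. Choose an open rectangle $U\subset\Omega$ around $(y_0,0)$ with $\sup_U\rho\leq5\inf_U\rho$. Choose regular levels $y_1<y_0<y_2$ and then $t>0$ such that $[-t,t]\subset D(y_i)$ and $z(y_i,\xi)\in U$ for $|\xi|\leq t$ and $i=1,2$. By convexity of $\phi$ in $y$, we have $(h,\xi)\in U$ whenever $|\xi|\leq t$ and $h$ is a subgradient of $\phi(\cdot,\xi)$ at a point of $[y_1,y_2]$.

Let $\omega$ be the Lebesgue measure on $[-t,t]$. Then $N_\omega(y_1)=N_\omega(y_2)=0$ and $N_\omega''(y)=2t-\int_{-t}^tj_y$. By Lemma~\ref{lem:criterion}, it is enough to show that $\int_{-t}^tj_y\leq2t$ for typical $y\in(y_1,y_2)$.

We may assume that $j_y\neq0$ and, by symmetry, that $\ell_y(\xi)=1+w\xi$ with $w\geq0$. If $wt\leq1$, then $j_y\leq\ell_y$ on $[-t,t]$ and we are done. Otherwise, $D(y)$ is contained in $[-1/w,\infty)$, where $1/w<t$. Let $b=\min(t,\sup D(y))$. By \eqref{eq:balance} and the choice of $U$,
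\[
\int_0^b\xi(1+w\xi)\dd\xi\leq5\int_{-1/w}^0|\xi|(1+w\xi)\dd\xi=\frac5{6w^2}=\int_0^{1/w}\xi(1+w\xi)\dd\xi .
\]
Hence $b\leq1/w$, and $\int_{-t}^tj_y\leq\int_{-1/w}^{1/w}\ell_y=2/w<2t$.
\end{proof}

\section{Links between nestedness and continuity}\label{sec:links}

We now return to an arbitrary number of groups. We first show that $\f^*$ jumps wherever a level set ends inside $\Omega$. We then relate these jumps to fair classification and to the risk of Lipschitz scores.

\subsection{Jumps of the fair regression function}

\begin{lemma}\label{lem:jump}
Let $y\in I^*$, and let $\xi_0$ be a boundary point of $D(y)$ such that $z_0=z(y,\xi_0)\in\Omega$. Let $U$ be a neighborhood of $z_0$. For a set of $\xi\notin D(y)$ of positive measure, there are a point $z=(h,\xi)\in U$ and levels $y_1<y<y_2$ in $I$ such that $\partial_hu(z)=[y_1,y_2]$ and $z\in L(y_1)\cap L(y_2)$. In particular, $\f^*$ has no continuous version on $U$.
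\end{lemma}

\begin{proof}
Write $z_0=(h_0,\xi_0)$ and take a small $r>0$. The function $u-A_y$ vanishes at $z_0$ and is positive at $(h_0\pm r,\xi_0)$. For $\xi$ close to $\xi_0$, the function $(u-A_y)(\cdot,\xi)$ thus has a minimum at some $h\in(h_0-r,h_0+r)$. At $z=(h,\xi)$, we have $y\in\partial_hu(z)=:[y_1,y_2]$.

For almost every $\xi$, almost every point $z'=(h',\xi)$ of $\Omega$ satisfies $\f^*(z')\in I$ and $z'\in L(\f^*(z'))$. Letting $h'\to h$ from both sides, we get $y_1,y_2\in I$ and $z\in L(y_1)\cap L(y_2)$. If $\xi\notin D(y)$, this forces $y\neq y_1,y_2$. As $D(y)$ is convex, such $\xi$ have positive measure in every neighborhood of $\xi_0$.
\end{proof}

For two groups, jumps are the only obstruction to differentiability.

\begin{corollary}
If $K=2$, then $\Omega^*$ is the largest open subset of $\Omega$ on which $\f^*$ has a continuous version.
\end{corollary}

\begin{proof}
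Let $z\in\Omega\setminus\Omega^*$. It is not on the axis, by Theorem~\ref{thm:two}. Write $z=\lim z_n$ with $z_n\in L(y_n)$ and $y_n\to y\in\R$. If $y\in I$, then $z$ is an endpoint of $L(y)$, and Lemma~\ref{lem:jump} applies. If $y=\inf I$, then $y\in\partial_hu$ along the open segment from $(y,0)$ to $z$. So $\f^*\leq y$ to the left of this segment, which contradicts $\f^*\in I$ a.e. The case $y=\sup I$ is symmetric.
\end{proof}

\subsection{Nestedness is equivalent to continuity}

We first recall the form of the optimal fair classifiers \cite{MW,GSC}, with its short proof.

\begin{lemma}\label{lem:classif}
For every $y\in\R$, there is $\beta(y)\in\R^k$ such that $\ones\{\eta>y+\beta(y)\cdot\Delta\}$ is fair. Any fair classifier of this form is the a.s.\ unique optimal one. It is constant if $y\notin I$.
\end{lemma}

\begin{proof}
If $y\notin I$, take a hyperplane through $(y,0)$ that misses $\Omega$. If $y\in I$, minimize the coercive convex function $\beta\mapsto\E[(\eta(X)-y-\beta\cdot\Delta(X))_+]$. Its gradient vanishes exactly when the classifier is fair. For any fair $g$, we have $\cR_y(g)=\E[g(X)(y+\beta(y)\cdot\Delta(X)-\eta(X))]$, and we minimize pointwise.
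\end{proof}

\begin{theorem}\label{thm:cont}
Under Assumption~\ref{ass}, the following statements are equivalent.
\begin{enumerate}
\item[(a)] The problem is nested.
\item[(b)] The function $\f^*$ has a continuous version on $\Omega$.
\item[(c)] For every $y\in I^*$, the set $L(y)$ is the whole intersection of $\Omega$ with a hyperplane.
\item[(d)] For every $y\in\R$, the optimal fair classifier is $\ones\{f^*>y\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) $\Rightarrow$ (b). For $y\in I$, let $H_y^+$ and $H_y^-$ be the parts of $\Omega$ where $h-y-\beta(y)\cdot\xi$ is positive and negative. For $y<y'$, the open set $H_y^-\cap H_{y'}^+$ is negligible, hence empty. The two hyperplanes are distinct, so they do not meet in $\Omega$. Let $\f(z)=\sup\{y\in I:z\in H_y^+\}$, with $\sup\emptyset=\inf I$. For $y\in I$, the sets
\[
\{\f>y\}=\bigcup_{y'>y}H_{y'}^+\qquad\text{and}\qquad\{\f<y\}=\bigcup_{y'<y}H_{y'}^-
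\]
are open, so $\f$ is continuous with values in $[-\infty,\infty]$. The first union is monotone, so $\f(Z)$ is independent of $S$. For $a\in[\inf I,\sup I]$ and $h\in\R$,
\[
(h-a)^2=\mathrm{dist}(h,I)^2+2\int_I\big(\ones\{a>y\}-\ones\{h>y\}\big)(y-h)\dd y ,
\]
with a nonnegative integrand. Apply this with $h=\eta(X)$, first to $a=\f(Z)$ and then to $a=f^*(X)$. Since $\ones\{\f>y\}=\ones_{H_y^+}$ outside $\{\f=y\}$, and since $\cR_y(g_y^*)\leq\cR_y(\ones\{f^*>y\})$, the risk of $\f(Z)$ is at most that of $f^*$. By uniqueness, $\f=\f^*$ a.e. Finally, $\f$ is finite because $\f^*$ is locally bounded.

(b) $\Rightarrow$ (c). This follows from Lemma~\ref{lem:jump}.

(c) $\Rightarrow$ (d). Let $y\in I^*$, and let $z\in L(y')$ with $y'\neq y$. The segment from $(y',0)$ to $z$ lies in $L(y')$, so it does not meet $L(y)$, by \eqref{eq:single}. Its two ends are thus on the same side of the hyperplane. Hence $\ones\{f^*>y\}=\ones\{\eta>y+\kappa(y)\cdot\Delta\}$ a.s., and this fair classifier is optimal by Lemma~\ref{lem:classif}. Optimality extends to all $y\in I$ by continuity, because $I^*$ is dense and $\nu$ has no atoms. For $y\notin I$, both classifiers are equal to the same constant.

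(d) $\Rightarrow$ (a). This is immediate.
\end{proof}

For $K=2$, the equivalence of (a) and (d) is due to \cite{DG}. Their equivalence with (b) shows that classification reduces to regression precisely when the most accurate fair score treats similar individuals similarly. Otherwise, such a treatment has a price.

\begin{proposition}\label{prp:lip}
If the problem is not nested, there is $c>0$ with the following property. For every $M\geq1$ and every $M$-Lipschitz function $\f:\Omega\to\R$ such that $f=\f(\eta,\Delta)$ is fair,
\[
\cR_{sq}(f)-\cR_{sq}(f^*)\geq c/M .
\]
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:cont} and Lemma~\ref{lem:jump}, there are $y\in I^*$ and $z=(h,\xi)\notin L(y)$ such that $y$ is interior to $\partial_hu(z)$. Recall that $s\mapsto A_s$ is continuous on the open set $I^*$. We can thus find $c_1>0$, a compact interval $J\subset I^*$ around $y$ and a compact box $U=[h-r,h+r]\times V\subset\Omega$ around $z$ with two properties. First, $u-A_s\geq c_1$ on $U$ for all $s\in J$. Second, $\f^*\leq\min J-c_1$ on $[h-r,h-r/2]\times V$ and $\f^*\geq\max J+c_1$ on $[h+r/2,h+r]\times V$.

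Let $\mathcal E$ be the excess risk of $f$. Given $f(X)=s$, the bracket in \eqref{eq:excess} has a nonnegative mean, by Jensen's inequality. For $s\in J$, this is also the conditional mean of $2(u-A_s)(Z)$. Hence
\begin{equation}\label{eq:lip}
\mathcal E\geq2c_1\,\P\big(Z\in U,\ \f(Z)\in J\big).
\end{equation}
By \eqref{eq:excess}, we also have $\E[(T-f(X))^2]\leq\mathcal E$. Moreover, by concavity of $\phi(T,\cdot)$, the nonnegative variable $u(Z)+\phi(T,\Delta(X))-T\eta(X)$ has mean at most $\mathcal E/2$. For almost every value of $Z$, it is a convex function of $T$ that vanishes only at $\f^*(Z)$. Therefore $f(X)-f^*(X)\to0$ in probability as $\mathcal E\to0$.

So if $\mathcal E$ is below some constant, then for at least half of the $\xi'\in V$, the function $\f(\cdot,\xi')$ takes values on both sides of $J$ in $[h-r,h+r]$. It then stays in $J$ over a length at least $|J|/M$, and \eqref{eq:lip} gives $\mathcal E\geq c/M$. If $\mathcal E$ is above this constant, the bound holds because $M\geq1$.
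\end{proof}

\section{Examples and counterexamples}\label{sec:examples}

In this section, $K=2$. We first show that no smoothness assumption on $\rho$ can remove the exceptional set $\Omega\setminus\Omega^*$ from Theorem~\ref{thm:main}.

\begin{example}[An analytic density with a discontinuous fair score]
Let $X=(h,\xi)$ have the density
\[
\rho(h,\xi)=\tfrac12\big(1-\cos(2\pi h)\sin(\pi\xi/2)\big)\qquad\text{on }\Omega=(0,1)\times(-1,1).
\]
Let $Y$ be binary with $\P(Y=1|X)=h$, and let $\P(S=1|X)=(1+\xi)/2$. Then $p_1=1/2$ and $Z=X$. The classifier $\ones\{h>1/2\}$ is fair, so it is optimal for $y=1/2$. If the problem were nested, Theorems~\ref{thm:two} and~\ref{thm:cont} would give $L(1/2)=\{1/2\}\times(-1,1)$. Equation \eqref{eq:ode} would then give
\[
\kappa'(1/2)=-\frac{8/\pi^2}{2/3}=-\frac{12}{\pi^2}<-1,
\]
so that $\ell_{1/2}$ would be negative near $\xi=1$. This is impossible. Hence $\f^*$ is discontinuous.
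\end{example}

In the other direction, convexity alone forces nestedness when the density is constant, whatever the shape of the domain.

\begin{proposition}\label{prp:uniform}
If $K=2$ and $Z$ is uniformly distributed on a bounded open convex set, then the problem is nested and $\f^*\in C^1(\Omega)$.
\end{proposition}

\begin{proof}
Write $\mathring D(y)=(-a,b)$. Equation \eqref{eq:ode} gives $\kappa'(y)=\frac{3(a-b)}{2(a^2-ab+b^2)}$, so that
\[
\ell_y(b)=\frac{(2a-b)(a+b)}{2(a^2-ab+b^2)}=\frac32-\frac{(a-2b)^2}{2(a^2-ab+b^2)},
\]
and symmetrically at $-a$. Thus $\ell_y\leq3/2$ on $D(y)$. Since $\ell_y\geq0$ there, we also have $b\leq2a$ and $a\leq2b$. This is the middle-third rule of statics, and it means that $-\frac12D(y)\subset\overline{D(y)}$.

Suppose that the problem is not nested. By Theorem~\ref{thm:cont}, Lemma~\ref{lem:jump} applies at some level $y$. It provides $z=(h,\xi)\in L(y_1)\cap L(y_2)$, with $y_1<y<y_2$ and $\xi\notin D(y)$. After discarding a null set of values of $\xi$, we may assume that $-\xi/2\in\Sigma$ and that Lemma~\ref{lem:ae} describes the second derivatives of $\phi(\cdot,\xi)$ and $\phi(\cdot,-\xi/2)$. Let $\omega$ give mass $1$ to $\xi$ and mass $2$ to $-\xi/2$. Then
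\[
N_\omega''(s)=3-j_s(\xi)-2j_s(-\xi/2).
\]
This vanishes if both points belong to $D(s)$. Otherwise it is nonnegative, because $j_s\leq3/2$. Since $N_\omega(y_1)=N_\omega(y_2)=0$, we get $N_\omega(y)=0$, and so $\phi(y,\xi)=y^2/2+v(y)\xi$. As $y\in\partial_hu(z)$, Fenchel's equality gives $u(z)=A_y(z)$. This contradicts $\xi\notin D(y)$. The problem is thus nested, and $\f^*$ is continuous. It is of class $C^1$ by the corollary to Lemma~\ref{lem:jump}.
\end{proof}

\section{Conclusion and future work}

We have described the optimal fair regression function in the unawareness framework, for any number of groups and without assuming nestedness. Almost every individual has a neighborhood in which the score is $C^1$ and is built from a nested family of half-spaces. The equivalence between fair regression and fair classification fails exactly when these local pieces meet along jumps.

Several questions remain. We do not know whether $I^*=I$ when $K\geq3$, since the proof of Theorem~\ref{thm:two} uses the fact that level sets are segments. We have not bounded the Hausdorff dimension of $\Omega\setminus\Omega^*$. Assumption~\ref{ass} excludes discrete proxies, for which $\Delta$ takes finitely many values. Finally, the identity \eqref{eq:virial} is specific to scalar responses.

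\appendix
\section{Additional proofs}

\subsection{Proof of Proposition~\ref{prp:dual}}\label{app:dual}

\noindent\textbf{Step 1: a minimizer.} We minimize $\E[u(Z)]$ over the class $\mathcal U$ of convex functions $u:\Omega\to\R$ with $u(y,0)\geq y^2/2$ on $I$. The infimum is finite, since $h^2/2\in\mathcal U$. Adding a linear function of $\xi$ changes neither the constraint nor the objective. Using supporting planes at $\E[Z]=(\bar h,0)$, we may thus write a minimizing sequence as
\[
u_n=c_n+a_n(h-\bar h)+\tilde u_n,\qquad c_n\geq0,\quad\tilde u_n\geq0\text{ convex}.
\]
The sequence $\E[u_n(Z)]=c_n+\E[\tilde u_n(Z)]$ is bounded. Hence $\tilde u_n$ is bounded in $L^1_{loc}(\Omega)$, and locally uniformly by convexity. The constraint $u_n(\cdot,0)\geq0$ then bounds $a_n$. A subsequence converges locally uniformly, and its limit $u$ is a minimizer by Fatou's lemma.

\medskip\noindent\textbf{Step 2: first variation.} Let $\mathcal A$ be the set of functions $A(h,\xi)=hy-y^2/2-w\cdot\xi$, with $y\in I$ and $w\in\R^k$, such that $A\leq u$. By the Hahn--Banach theorem, every $y\in I$ occurs in some $A\in\mathcal A$. For a bounded continuous $\zeta:\R^{1+k}\to\R^k$ and $t\in\R$, put
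\[
u_t(z)=\sup_{A\in\mathcal A}\big(A(z)+t\,\zeta(\nabla A)\cdot\xi\big).
\]
Then $u_t\in\mathcal U$, $u_t(y,0)=y^2/2$ on $I$, and $|u_t-u_0|\leq C|t|$. Since $u_0\leq u$, minimality gives $u_0=u$.

Suppose that $u$ is differentiable at $z$. If $A_n\in\mathcal A$ and $A_n(z)\to u(z)$, then $\nabla A_n\to\nabla u(z)$. The derivative of $u_t(z)$ at $t=0$ is therefore $\zeta(\nabla u(z))\cdot\xi$. By dominated convergence and minimality, $\E[\zeta(\nabla u(Z))\cdot\Delta(X)]=0$. Hence $\E[\Delta(X)|\nabla u(Z)]=0$, and $f^*$ is fair.

Given $\nabla u(Z)=q$, the vector $Z$ lies in the convex set $\{z\in\Omega:q\in\partial u(z)\}$, on which $u$ is affine. Its conditional mean $(b,0)$ lies in this set too. So $b\in I$, and $b$ is the first coordinate of $q$. It follows that
\begin{equation}\label{eq:cond}
\E[Z|f^*(X)]=(f^*(X),0),\qquad\E[u(Z)|f^*(X)]=f^*(X)^2/2 .
\end{equation}

\medskip\noindent\textbf{Step 3: optimality and uniqueness.} If $f$ is fair with finite risk, then $\E[Z|f(X)]=(T,0)$ and $\cR_{sq}(f)=\E[Y^2-T^2+(T-f(X))^2]$. With \eqref{eq:cond}, this proves \eqref{eq:excess}. Its right-hand side is nonnegative by Jensen's inequality, so $f^*$ is optimal.

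If $f$ is optimal, then $T=f(X)$ and the conditional Jensen inequality is an equality. Given $f(X)=y$, every supporting affine function $A$ of $u$ at $(y,0)$ thus satisfies $u(Z)=A(Z)$ a.s. Hence $\nabla A=\nabla u(Z)$ a.s. This shows that $A$ is unique and that $y=\partial_hu(Z)$. So $f(X)=f^*(X)$ a.s., and the last claims of the proposition follow as well. \qed

\subsection{Proof of Lemma~\ref{lem:ae}}\label{app:ae}

\noindent\textbf{Step 1: absolute continuity.} Let $y$ be as in Proposition~\ref{prp:dual}, and let $V$ be the smallest affine subspace that carries the law of $Z$ given $f^*(X)=y$. The mean $(y,0)$ is interior to the convex set $L(y)\cap V$ relative to $V$. For $z\in L(y)\cap V$, we can thus write $(y,0)=\theta z+(1-\theta)z'$ with $\theta\in(0,1)$ and $z'\in L(y)$. The convex function $u-A_y$ vanishes at $z'$, so for small $t$,
\[
\theta^2t^2/2=(u-A_y)(y+\theta t,0)\leq\theta\,(u-A_y)\big(z+(t,0)\big).
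\]
Hence, for almost every $\xi$, the nondecreasing function $\f^*(\cdot,\xi)$ has a positive derivative almost everywhere.

If a real function is differentiable on a set $E$ and maps $E$ to a null set, then its derivative vanishes a.e.\ on $E$ \cite{SV}. The image of the Lebesgue measure by $\f^*(\cdot,\xi)$ is therefore absolutely continuous. This image is the measure $\partial_y^2\phi(\cdot,\xi)$, because $\partial_y\phi(\cdot,\xi)$ is the generalized inverse of $\f^*(\cdot,\xi)$. It follows that $(f^*(X),\Delta(X))$ has the density $\rho(\partial_y\phi(y,\xi),\xi)\,j_y(\xi)$. The first factor is positive almost everywhere on $\{j>0\}$.

\medskip\noindent\textbf{Step 2: regular levels.} At almost every $y$ where the density of $\nu$ vanishes, $j_y=0$ a.e. At almost every other $y$, the law of $\Delta(X)$ given $f^*(X)=y$ is absolutely continuous, has mean zero, and is carried by the convex set $D(y)$. Hence $y\in I^*$, $j_y=0$ a.e.\ outside $D(y)$, and $\int\xi\,j_y\rho_y\dd\xi=0$. Since $\f^*(z)\to y$ as $z\to(y,0)$, the measure $\nu$ charges every subinterval of $I$. So $I^*$ is dense.

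\medskip\noindent\textbf{Step 3: $j_y$ is affine on $D(y)$.} For a polytope $P\subset\R^k$ with rational vertices and nonempty interior, let $E_P=\{y\in I^*:P\subset D(y)\}$. Only countably many levels are isolated in some $E_P$. Let $y\in E_P$ be another level, at which $j_y(\xi)$ exists for almost every $\xi$. Take $y_n\to y$ in $E_P\setminus\{y\}$. By \eqref{eq:quad}, for almost every $\xi\in P$,
\[
j_y(\xi)=\lim_n\Big(1+\frac{\kappa(y_n)-\kappa(y)}{y_n-y}\cdot\xi\Big).
\]
Thus $j_y$ agrees a.e.\ on $P$ with an affine function that equals $1$ at the origin. These polytopes exhaust $\mathring D(y)$, and $j_y\geq0$, which completes the proof. \qed

\subsection{Proof of the H\"older estimate in Theorem~\ref{thm:main}}\label{app:holder}

Fix $y_0\in I^*$ and a compact interval $J\subset I^*$ around it, on which all the sets $D(y)$ contain a common ball. Constants below depend only on $J$ and $\rho$. Let $\eps\in(0,1)$ be chosen later. For $y_1$ close to $y_0$, define
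\[
\osc(t)=\sup\big\{|\ell_y(\xi)-\ell_{y'}(\xi)|:\ y,y'\in[y_1-t,y_1+t],\ \xi\in\Sigma\big\}.
\]
Since $\kappa'$ is continuous, there is $t_0\in(0,1)$, independent of $y_1$, with $[y_1-t_0,y_1+t_0]\subset J$ and $\osc(t_0)\leq\eps$. Let $r\leq t_0/2$ and $y,y'\in[y_1-r,y_1+r]$, and put
\[
E(r)=\frac r{t_0}+\eps\sup_{2r\leq t\leq t_0}\frac rt\,\osc(t).
\]

\noindent\textbf{Step 1: comparison of $D(y)$ and $D(y')$.} Let $\xi\in D(y)$. Suppose that \eqref{eq:B} fails at $y'$ for some $s\in I^*$, say $B(y',s,\xi)=-\tau(s-y')^2/2<0$. Put $t=\max(|s-y_1|,2r)$. If $t\leq t_0$, the formula $B(y',s,\xi)=\int_{y'}^s(s-q)\ell_q(\xi)\dd q$ gives
\[
\tau+\ell_y(\xi)\leq\osc(t)\leq\eps .
\]
If $|s-y_1|>2r$, the formula $B(y',s,\xi)=B(y,s,\xi)-\int_y^{y'}(s-q)\ell_q(\xi)\dd q$ and the inequality $B(y,s,\xi)\geq0$ give
\[
\tau\leq24\,\frac rt\,\big(\ell_y(\xi)+\osc(r)\big).
\]
Thus $\tau\leq48\frac rt\osc(t)$ when $t\leq t_0$, and $\tau\leq Cr/t_0$ when $t>t_0$. In both cases, $\tau(\tau+\ell_y(\xi))\leq CE(r)$.

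Let $\tau^*$ be the supremum of all these numbers $\tau$ and of $C_0r$, where $C_0$ is a large constant. It satisfies the same bound. Let $\sigma\in[\tau^*,1]$. For all $s\in I^*$,
\[
B(y',s,(1-\sigma)\xi)=(1-\sigma)B(y',s,\xi)+\sigma(s-y')^2/2\geq0 .
\]
By convexity, $\Omega$ contains a ball of radius $c\sigma$ around $z(y,(1-\sigma)\xi)$. If $C_0$ is large, this ball contains $z(y',(1-\sigma)\xi)$. Hence $(1-\sigma)\xi\in D(y')$.

The part of the segment $[0,\xi]$ that lies outside $D(y')$ thus has relative length at most $\tau^*$, and $\ell_y\leq\ell_y(\xi)+\tau^*$ on it. Integrating in polar coordinates, we obtain
\[
\int_{D(y)\setminus D(y')}\ell_y\dd\xi\leq CE(r).
\]
The same bound holds with $y$ and $y'$ exchanged.

\medskip\noindent\textbf{Step 2: absorption.} By \eqref{eq:ode}, the integral in \eqref{eq:balance} vanishes at both $y$ and $y'$. Subtract the two relations, and use Step 1 and the H\"older continuity of $\rho$. This gives
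\[
\Big|\Big(\int_{D(y)\cap D(y')}\xi\xi^\top\rho_y\dd\xi\Big)\big(\kappa'(y)-\kappa'(y')\big)\Big|\leq C\big(r^\alpha+E(r)\big).
\]
The matrix is uniformly positive definite, so $\osc(r)\leq C_1(r^\alpha+E(r))$, where $C_1$ does not depend on $\eps$ or $t_0$. Choose $\eps\leq1/(2C_1)$, and let $\Theta(r)=\sup_{r\leq t\leq t_0}\osc(t)/t^\alpha$, which is finite. Since $r/t\leq(r/t)^\alpha$ for $r\leq t$, we get $\Theta(r)\leq C_2+\Theta(r)/2$, where $C_2$ depends on $t_0$ but not on $r$ or $y_1$. Hence $\osc(r)\leq2C_2r^\alpha$, and $\kappa'$ is $\alpha$-H\"older near $y_0$. The diffeomorphism $(y,\xi)\mapsto z(y,\xi)$ is then locally of class $C^{1,\alpha}$, and so is its inverse. \qed

\end{document}
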